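# OPTIMIZATION GUARANTEES FOR DEEP ISTA AND ADMM UNFOLDED NETWORKS INITIALIZED AT THE SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unfolded network has a distinguished initialization, at which it runs the solver it was derived from. We ask how many training samples unfolded ISTA and ADMM can accommodate there before their tangent kernels become ill conditioned. We consider untied weights, exact soft-thresholding and nondegenerate Lasso solutions. We restrict the kernel to the nonzero outputs and let the depth tend to infinity with the data fixed. If the solver has local relaxation time $\tau$, a bounded condition number allows only as many outputs as there are weights in $O(\log 2\tau)$ layers for ISTA, and in $O(\sqrt\tau)$ layers for ADMM. The ADMM bound is attained up to a logarithm. For every dictionary, the condition number for ISTA is also exponentially large in $P/m^3$, where $P$ is the number of samples and $m$ is the signal dimension. In contrast, we construct instances with $P=2^{\Omega(m)}$ on which the condition number for ADMM is at most an absolute constant. On these instances, for targets close to the Lasso solutions and with the same supports, gradient descent trains ADMM at a constant linear rate. For random such targets and stable step sizes, ISTA needs a number of epochs exponential in $P/m$.

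***Index Terms*—** Algorithm unfolding, optimization guarantee, tangent kernel, PL\* condition

## 1. INTRODUCTION

Algorithm unfolding turns an iterative solver for an inverse problem into a neural network by giving each iteration its own trainable weights [1]. Two standard examples come from the iterative soft thresholding algorithm (ISTA) [2] and the alternating direction method of multipliers (ADMM) [3]. One attraction of such networks is that training can start from the solver itself.

Pu, Eldar and Rodrigues [4] used the Polyak-Łojasiewicz\* (PL\*) framework of [5] to obtain a sample threshold below which gradient descent drives the training loss of these networks to zero. Their threshold is larger for ISTA, which suggests that the extra connections of ADMM hinder optimization. Shah et al. [6] developed this theory for smoothed soft-thresholding and Gaussian initialization. These thresholds are sufficient conditions, so comparing them does not show that either network fails.

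In this paper, we ask what the thresholds are when training starts from the solver, and we answer in the limit of large depth. For nondegenerate data, we show that the effective number of trainable layers is $O(\log 2\tau+\sqrt{\gamma\tau})$. Here $\tau$ is the local relaxation time of the solver and $\gamma\in[0,1]$ is the dual step size, with $\gamma=0$ for ISTA. We show that the square root is attained up to a logarithm. We also show that a well-conditioned kernel permits $O(m^3)$ samples for ISTA on every instance, but exponentially many for ADMM on suitably constructed instances. At this initialization, the dual variable can therefore be a large advantage.

Our setting differs from [4, 6] in its activation and initialization, so we do not contradict their inequalities. It is known that both solvers eventually behave linearly, and that ADMM can spiral at rates set by principal angles [7–9]. Those works study the iterates, whereas we study training. Geometric decay of backpropagated gradients, as used in [10], bounds the effective number of layers only by $O(\tau)$. Our upper bounds adapt the rational approximation method for Lyapunov equations [11–13]. The benefit of complex eigenvalues for conditioning is known for linear state space models [14, 15]. There the eigenvalues are free parameters, while here they must all arise from column subsets of one small dictionary.

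Section 2 sets up the problem, Section 3 states the guarantees and compares the networks, Section 4 gives the proofs, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We observe $y=Ax+e$, where $A\in\mathbb R^{n\times m}$ has columns $a_i$ and $m>n$. For $\alpha>0$, the Lasso estimate is

$$\hat x=\arg\min_x \tfrac12\|y-Ax\|^2+\alpha\|x\|_1. \tag{1}$$

Let $\mathcal S_\lambda(x)=\operatorname{sign}(x)\max(|x|-\lambda,0)$. With $z^0=u^0=0$, layer $l=1,\dots,L$ of the unfolded network computes

$$\begin{aligned}x^l&=W_1^ly+W_2^l(z^{l-1}+u^{l-1}),\\ z^l&=\mathcal S_\lambda(x^l-u^{l-1}),\\ u^l&=u^{l-1}-\gamma(x^l-z^l),\end{aligned}\tag{2}$$

and the output is $z^L$. This is unfolded ISTA for $\gamma=0$ and unfolded ADMM for $0<\gamma\le1$. The vector $\mathbf w$ collects all $W_1^l,W_2^l$, so each layer has

$$r=m(m+n)$$

weights. The *solver initialization* $\mathbf w_0$ fixes $\lambda=\alpha/\rho$ and sets

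$$\begin{aligned}\text{ISTA:}\quad&W_1^l=A^T/\rho,&&W_2^l=W=I-A^TA/\rho,&&\rho\ge\|A\|^2,\\ \text{ADMM:}\quad&W_1^l=WA^T/\rho,&&W_2^l=W=\rho(A^TA+\rho I)^{-1},&&\rho>0.\end{aligned}\tag{3}$$

In both cases $0\preceq W\preceq I$. Given pairs $(x_p,y_p)$, $p=1,\dots,P$, training uses

$$\mathcal L(\mathbf w)=\frac12\sum_p\|z^L(y_p)-x_p\|^2,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t). \tag{4}$$

Backpropagation may use any value in $[0,1]$ for $\mathcal S_\lambda'(\pm\lambda)$.

We assume throughout that the observations are *nondegenerate*, as is usual in local analyses [7]. That is, each $y_p$ has a unique Lasso solution $\hat x_p$, its support $S_p$ is nonempty, $A_{S_p}$ has full column rank, and $|a_i^T(y_p-A\hat x_p)|<\alpha$ for $i\notin S_p$.

For large $L$, outputs outside $S_p$ vanish identically near $\mathbf w_0$. We therefore collect the other

$$N=\sum_p|S_p|$$

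outputs in a vector $F(\mathbf w)$, with backpropagated Jacobian $J(\mathbf w)$. Lemma 2 below shows that the tangent kernel has a limit

$$K=\lim_{L\to\infty}J(\mathbf w_0)J(\mathbf w_0)^T. \tag{5}$$

Let $\mu_1\ge\dots\ge\mu_N$ be its eigenvalues, and let $\operatorname{cond}(K)=\mu_1/\mu_N\in[1,\infty]$. In this limit, $\mu_N$ is the best constant in the PL\* inequality $\frac12\|\nabla\mathcal L(\mathbf w_0)\|^2\ge\mu\mathcal L(\mathbf w_0)$ for targets supported on the sets $S_p$. Linearized gradient descent is stable exactly when $\eta\le2/\mu_1$.

Finally, define the *relaxation time* $\tau\ge1$ by letting $1/\tau$ be the smallest eigenvalue among the matrices $(I-W)_{S_pS_p}$ and, if $\gamma>0$, the matrices $\gamma W_{S_p^cS_p^c}$. To interpret it, put $\kappa=\|A\|^2/\min_p\sigma_{\min}(A_{S_p})^2$. ISTA with $\rho=\|A\|^2$ has $\tau=\kappa$. ADMM with $\gamma=1$ and $\|A\|^2/\kappa\le\rho\le\|A\|^2$ has $\tau\le2\kappa$.

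Our goal is to find how large the training set can be while $K$ remains well conditioned. Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

## 3. OPTIMIZATION GUARANTEES

### 3.1. Sample thresholds and convergence

**Theorem 1:** For any dictionary, nondegenerate observations and initialization (3), the following hold.

- **Effective depth:** There is a positive integer $h\le C(\log2\tau+\sqrt{\gamma\tau})$ such that, for every integer $s\ge0$,

$$\sum_{i>rhs}\mu_i\le12\cdot4^{-s}\operatorname{tr}K. \tag{6}$$

- **Threshold:** Any $h$ satisfying (6) also satisfies

$$\operatorname{cond}(K)\ge\tfrac1{24}\,4^{\lfloor N/(2rh)\rfloor}. \tag{7}$$

- **Unfolded ISTA:** If $\gamma=0$, one may take $h$ to be the number of intervals $(2^{-i-1},2^{-i}]$ containing an eigenvalue of some $A_{S_p}^TA_{S_p}/\rho$. This number is at most $1+\log_2\tau$. Moreover, regardless of $\tau$,

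$$\operatorname{cond}(K)\ge\tfrac1{24}\,4^{\lfloor P/(8mr)\rfloor}. \tag{8}$$

Thus, although the number of weights tends to infinity, a bounded condition number forces $N=O(rh)$. For ISTA it also forces $P=O(m^3)$. The next result transfers these statements to the nonlinear training problem. Its first part follows the usual PL\* argument [5].

**Theorem 2:** Let $x_p=\hat x_p+\delta\psi_p$, where $\delta>0$, $\psi_p$ is supported on $S_p$, and $\psi=(\psi_p)\in\mathbb R^N$ is a unit vector.

- **Existence and convergence:** Suppose $\mu_N>0$ and $\eta=1/\mu_1$. There are $\delta_0,L_0>0$, depending on the instance, such that for $\delta\le\delta_0$, $L\ge L_0$ and every $\psi$, the iterates converge to weights with zero loss, and

$$\mathcal L(\mathbf w_t)\le\Big(1-\frac1{2\operatorname{cond}(K)}\Big)^{2t}\mathcal L(\mathbf w_0). \tag{9}$$

- **Slow training above the threshold:** Suppose $0<\eta\le2/\mu_1$, $\psi$ is uniform on the unit sphere, and $h$ satisfies (6). For all integers $s,t\ge0$,

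$$\liminf_{\delta\to0}\liminf_{L\to\infty}\ \mathbb E\,\frac{\mathcal L(\mathbf w_t)}{\mathcal L(\mathbf w_0)}\ge1-\frac{rhs}N-48t\,4^{-s}. \tag{10}$$

### 3.2. Comparison of the two networks

We now show that ADMM can achieve the larger effective depth allowed by Theorem 1.

**Theorem 3:** Let $0<\gamma\le1$, let $d\ge4$ be an integer, let $n\ge16d$ be a power of two, and let $m=n+1$. There are $A$, $\alpha$ and $P\ge2^{d-1}n$ nondegenerate observations, all with $|S_p|=n/8$, for which the following hold.

- **Unfolded ADMM:** For a suitable $\rho$, we have $\gamma\tau\asymp d^44^d$ and

$$\operatorname{cond}(K)\le C,\qquad N\ge c\,r\,\frac{\sqrt{\gamma\tau}}{\log(\gamma\tau)}. \tag{11}$$

- **Unfolded ISTA:** For every $\rho\ge\|A\|^2$, (6) holds with $h=2$, and $\operatorname{cond}(K)\ge c\exp(cP/n)$.

**Corollary 1:** On these instances, with the targets and step sizes of Theorem 2, unfolded ADMM satisfies $\mathcal L(\mathbf w_t)\le(1-c)^t\mathcal L(\mathbf w_0)$ for small $\delta$ and large $L$. For unfolded ISTA, the left side of (10) is at least $0.9$ whenever $t\le c\exp(cP/n)$.

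Two conclusions follow. Firstly, (11) matches the threshold in Theorem 1 within a factor $O(\log\tau)$, including the dependence on $\gamma$.

Secondly, taking $d=n/16$ gives a well-conditioned ADMM kernel on more than $2^{n/16}$ samples. By (8), ISTA cannot achieve exponential growth on any family of dictionaries. Exponential growth is also the most that is possible: by (13) below, an invertible $K$ allows at most $m+n$ samples per support, so $P\le2^m(m+n)$. Naturally, exponentially many samples require exponential depth, since $J(\mathbf w)$ has rank at most $Lr$.

The dictionary in Theorem 3 has columns of unequal norms. A separation in effective rank holds for normalized dictionaries as well.

**Proposition 1:** For the parameters of Theorem 3, there is an instance with $3n/2$ rows, $3n/2+1$ unit-norm columns and $2P$ nondegenerate observations such that, for a suitable $\rho$, half of the eigenvalues of the ADMM kernel are at least $c\mu_1$. The ISTA kernel satisfies (6) with $h=4$.

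The reason for the difference is that the gradient of an output, read backwards through the layers, is a sum of geometric sequences. For ISTA their ratios are real, and two such sequences are nearly parallel unless their decay times differ by a constant factor. For ADMM the sequences can oscillate, so samples can be distinguished by frequency.

## 4. PROOFS

### 4.1. The limiting Jacobian

Fix a sample and omit its index. Let $D$ be the coordinate projector onto $\mathbb R^S$, and put

$$\begin{gathered}R=2D-I,\qquad\Gamma=D+\sqrt\gamma\,(I-D),\\ M=\Gamma(D-RW)\Gamma,\qquad T=I-M.\end{gathered}\tag{12}$$

For $\gamma=0$, we restrict $M$ and $T$ to the coordinates in $S$, where $M=A_S^TA_S/\rho$. Note that $T^T=RTR$.

Let $\hat u=0$ for ISTA and $\hat u=-A^T(y-A\hat x)/\rho$ for ADMM. Put $\phi=(y;\hat x+\hat u)\in\mathbb R^{n+m}$. For $v\in\mathbb R^S$, define

$$f_{S,v}=(\Gamma T^jv)_{j\ge0},\qquad g_{p,v}=f_{S_p,v}\otimes\phi_p. \tag{13}$$

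**Lemma 1:** For every complex unit vector $\xi$, the number $\zeta=\xi^*M\xi$ lies in

$$\Omega=\{\zeta:\ \operatorname{Re}\zeta\ge1/\tau,\ \ |\zeta|^2\le\operatorname{Re}\zeta,\ \ |\operatorname{Im}\zeta|\le2\sqrt{\gamma\operatorname{Re}\zeta}\}.$$

Moreover, $\|T\|^2\le1-1/\tau$, and $\sum_j\|T^jv\|^2\le2\|f_{S,v}\|^2$ for $v\in\mathbb R^S$.

*Proof.* Write $z=D\xi$ and $u=\xi-z$. Then

$$\operatorname{Re}\zeta=z^*(I-W)z+\gamma u^*Wu\ge1/\tau,\qquad |\operatorname{Im}\zeta|\le2\sqrt\gamma\,|u^*Wz|.$$

Since $u\perp z$, we have $|u^*Wz|=|u^*(I-W)z|\le\|(I-W)z\|\le\sqrt{\operatorname{Re}\zeta}$.

Next, $D-RW=(I-Q)/2$, where $Q=R(2W-I)$ has norm at most one. Hence $\|(D-RW)x\|^2\le\operatorname{Re}x^*(D-RW)x$ for all $x$. Taking $x=\Gamma\xi$ gives $|\zeta|^2\le\|M\xi\|^2\le\operatorname{Re}\zeta$. It follows that $\|T\xi\|^2\le1-\operatorname{Re}\zeta$.

Finally, $T^T=RTR$ and $Rv=v$ give

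$$\sum_j\big(\|DT^jv\|^2-\|(I-D)T^jv\|^2\big)=v^T(I-T^2)^{-1}v\ge0,$$

because $\|T\|<1$. Thus $\sum_j\|T^jv\|^2\le2\sum_j\|DT^jv\|^2\le2\|f_{S,v}\|^2$. ∎

Index the weights of layer $L-j$ by $j$, and pad with zeros, so that weight increments lie in $\ell^2\otimes\mathbb R^r$. Let $J$ have rows $g_{p,e_i}$ for $i\in S_p$, where $e_i$ is a coordinate vector.

**Lemma 2:** For every $\delta'>0$, there is a ball $\mathcal B$ about $\mathbf w_0$, of radius independent of $L$, with the following property. For all large $L$ and $\mathbf w,\mathbf w'\in\mathcal B$, the outputs vanish outside $S_p$, $\|J(\mathbf w)-J\|\le\delta'$, and

$$F(\mathbf w)-F(\mathbf w')=\tilde J(\mathbf w-\mathbf w')\quad\text{for some }\tilde J\text{ with }\|\tilde J-J\|\le\delta'.$$

In particular, $K=JJ^T$.

*Proof.* ISTA with $\rho\ge\|A\|^2$ converges to the Lasso solution [16]. ADMM with $0<\gamma<(1+\sqrt5)/2$ converges to the primal-dual solution [17, Theorem B.1]. Thus $(z^l,u^l)\to(\hat x,\hat u)$ at $\mathbf w_0$. The argument of $\mathcal S_\lambda$ tends to $\hat x+A^T(y-A\hat x)/\rho$. By nondegeneracy, $\mathcal S_\lambda$ is affine near this point, with derivative $D$.

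Denote variations by dots and the next layer by $+$. At the limit,

$$\dot x=W(\dot z+\dot u)+[\dot W_1\ \dot W_2]\phi,\qquad\dot z^+=D(\dot x-\dot u),\qquad\dot u^+=\dot u-\gamma(\dot x-\dot z^+).$$

Hence $(I-D)\dot z^+=0$ and $D\dot u^+=(1-\gamma)D\dot u$, so weight variations do not excite these components. When they vanish, $\xi=\dot z+\gamma^{-1/2}\dot u$ satisfies

$$\xi^+=T\xi+R\Gamma[\dot W_1\ \dot W_2]\phi.$$

For ISTA, omit $u$ and take $\xi=\dot z$. The gradient of $v^Tz^L$ with respect to layer $L-j$ is therefore $\Gamma R(T^T)^jv\otimes\phi=\Gamma T^jv\otimes\phi$, as in (13).

These formulas and Lemma 1 also show that the linear part of the layer map has spectral radius below one. Choose a norm in which it is a strict contraction. There are $q<1$ and a ball $U$ about the limiting state such that every sufficiently small perturbation of the layer has activation pattern $S$ on $U$, maps $U$ into itself, and contracts by $q$. The unperturbed run enters the interior of $U$ at some fixed layer. So do all runs with weights in a small enough $\mathcal B$.

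The difference of two runs obeys the linearized recursion exactly if derivatives of $\mathcal S_\lambda$ are replaced by difference quotients, the matrices $W_2^l$ come from one run, and the layer inputs come from the other. This defines $\tilde J$. In both $\tilde J$ and $J(\mathbf w)$, block $j$ has norm $O(q^j)$ uniformly in $L$. The state at layer $l$ is within $O(q^l+\operatorname{radius}\mathcal B)$ of the limit. Thus each fixed block tends to that of $J$ as $L\to\infty$ and the radius tends to zero. Dominated convergence completes the proof. ∎

### 4.2. Proof of Theorem 1

Let $B(z)=\prod_i(z-\beta_i)/(1-\bar\beta_iz)$ be a finite Blaschke product, with $|\beta_i|<1$. Let $Z$ be the backward shift on complex $\ell^2$. Identifying $\ell^2$ with the Hardy space, $B(Z)$ is the adjoint of multiplication by $\overline{B(\bar z)}$. That multiplication is an isometry whose range has codimension $\deg B$. Therefore $E=\ker B(Z)$ has dimension $\deg B$, and $\operatorname{dist}(f,E)=\|B(Z)f\|$.

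Approximate every $g_{p,v}$ in the same space $E\otimes\mathbb C^r$. The Eckart–Young theorem gives

$$\sum_{i>r\deg B}\mu_i\le\sum_{p,v}\|\phi_p\|^2\sum_j\|\Gamma_pB(T_p)T_p^jv\|^2, \tag{14}$$

where $v$ runs through any orthonormal basis of $\mathbb R^{S_p}$. Also, $\operatorname{tr}K=\sum_{p,v}\|\phi_p\|^2\|f_{S_p,v}\|^2$.

For $\zeta,\zeta'\in\Omega$, we have $1-|1-\zeta|\ge\operatorname{Re}\zeta/2$. So the Blaschke factor with zero $1-\zeta'$ has modulus at most $2|\zeta-\zeta'|/\operatorname{Re}\zeta$ at $1-\zeta$.

Divide $\Omega$ into strips $2^{-i-1}<\operatorname{Re}\zeta\le2^{-i}$, for $0\le i\le\log_2\tau$. Strip $i$ is covered by at most $8(1+64\sqrt{\gamma2^i})$ squares of side $2^{-i-4}$. Choose a point $\zeta'\in\Omega$ in each square that meets the strip, and let $B_0$ have the corresponding zeros $1-\zeta'$. Its degree $h$ is at most $C(\log2\tau+\sqrt{\gamma\tau})$. At each point of $1-\Omega$, one factor has modulus at most $1/2$ and the others have modulus at most one.

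The Crouzeix–Palencia theorem [18] states that $\|B(T)\|\le(1+\sqrt2)\max|B|$ for $B$ holomorphic near the numerical range of $T$, with the maximum taken over that range. For $B=B_0^s$, Lemma 1 bounds (14) by $2(1+\sqrt2)^24^{-s}\operatorname{tr}K$. This proves (6). Taking $s=\lfloor N/(2rh)\rfloor$ gives $N\mu_N/2\le12\cdot4^{-s}N\mu_1$, which is (7).

For ISTA, choose each $v$ to be an eigenvector of $M_p$, with eigenvalue $\zeta$. If $\zeta\in(\zeta'/2,\zeta']$ and $\zeta'=2^{-i}$, the factor with zero $1-\zeta'$ has modulus

$$\frac{\zeta'-\zeta}{\zeta+\zeta'-\zeta\zeta'}\le\frac12$$

at $1-\zeta$. Hence one zero per occupied interval suffices.

To prove (8), keep only a top unit eigenvector of each $M_p$. The Gram matrix of the resulting $P$ vectors $g_{p,v}$ is an orthogonal compression of $K$, so its condition number is no larger. Put $b_j=\|a_j\|^2/\rho$. The top eigenvalue of $M_p$ lies between $\max_{j\in S_p}b_j$ and $\sum_{j\in S_p}b_j$. It can belong to $(2^{-i-1},2^{-i}]$ only if

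$$\sum_{j:\,2^ib_j\le1}2^ib_j>\frac12.$$

Summed over all $i$, the left side is at most $2m$, because each column contributes a geometric series with sum at most two. At most $4m$ intervals are therefore occupied. Repeating the proof of (7) for the compression, with $P$ and $4m$ in place of $N$ and $h$, gives (8). ∎

### 4.3. Proof of Theorem 2

Let $\mathbf e_t\in\mathbb R^N$ be the residual at epoch $t$. Then $\mathbf e_0\to-\delta\psi$ as $L\to\infty$. While the iterates stay in $\mathcal B$, Lemma 2 gives

$$\mathbf e_{t+1}=\big(I-\eta\tilde J_tJ(\mathbf w_t)^T\big)\mathbf e_t. \tag{15}$$

For the first part, choose $\delta'$ so that $\|\tilde J_tJ(\mathbf w_t)^T-K\|\le\mu_N/2$. The residual then contracts by $1-1/(2\operatorname{cond}(K))$. The total length of the steps is at most $2\eta\operatorname{cond}(K)(\|J\|+\delta')\|\mathbf e_0\|$. For small $\delta$ and large $L$, this is less than the radius of $\mathcal B$. By induction, the iterates stay in $\mathcal B$, converge, and satisfy (9).

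For the second part, fix $t$. For any $\delta'$, the first $t$ steps stay in $\mathcal B$ when $\delta$ is small and $L$ is large. By (15), the loss ratio tends to $\|(I-\eta K)^t\psi\|^2$, uniformly in $\psi$. Its mean is

$$\frac1N\sum_i(1-\eta\mu_i)^{2t}\ge\frac1N\sum_{i>rhs}(1-2t\eta\mu_i).$$

Now use (6) and $\eta\operatorname{tr}K\le2N$. ∎

### 4.4. Proof of Theorem 3

We need one small matrix with exponentially many principal submatrices whose spectra we control. We borrow the fact that the spectrum of a ring depends on its edge phases only through their sum, the magnetic flux [19]. Let $k$ be the least power of two with $k\ge d$, so that $16k$ divides $n$. Put $\Delta=2^{-d}/(16k^2)$.

**Lemma 3:** There are a real symmetric matrix $H$ of order $n/2$ with spectrum in $[1/2,3/2]$, a family of $k2^d$ supports of size $n/8$, and orthonormal eigenbases of the submatrices $H_{SS}$, such that:

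- All eigenvalues of these submatrices lie in $[7/8,9/8]$, and any two distinct values differ by at least $\Delta$.
- For each value $\nu$, the basis vectors with eigenvalue $\nu$, collected over all supports and extended by zero, are orthonormal.

*Proof.* We first construct a complex matrix. Index coordinates by $(q,b,o)$, where $q\in\{1,\dots,k\}$ is cyclic, $b\in\{0,1\}$ and $o\in\{\pm1\}$. Put $\vartheta_q(b)=\pi/(4k)+\pi b2^{-q-1}$. Let $X$ have entries

$$X_{(q,b,o),(q+1,b',o')}=o\,e^{\mathrm i\vartheta_q(b)}$$

and zeros elsewhere. Each row and column has four nonzero entries, all of modulus one, so $\|X\|\le4$. Set $H=I+(X+X^*)/16$.

Take a bit string $b=(b_q)$ with $b_q=0$ for $q>d$, and a row $\chi$ of a Hadamard matrix of order $k$. Define

$$S(b,\chi)=\{(q,b_q,\chi_q\chi_{q+1}):1\le q\le k\},\qquad\Theta_b=\sum_q\vartheta_q(b_q)\in[\pi/4,3\pi/4).$$

On this support, $X$ is a unitary weighted cyclic shift. For $j=0,\dots,k-1$, put $\theta=(\Theta_b+2\pi j)/k$. The vector with entries

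$$v_q=k^{-1/2}\chi_q\exp\Big(\mathrm i\theta q-\mathrm i\sum_{q'<q}\vartheta_{q'}(b_{q'})\Big)$$

has eigenvalue $e^{\mathrm i\theta}$ for $X_{SS}$, and hence eigenvalue $1+(\cos\theta)/8$ for $H_{SS}$.

For distinct pairs $(b,j)$ and $(b',j')$, the distances of $\theta-\theta'$ and $\theta+\theta'$ from $2\pi\mathbb Z$ are at least $\pi2^{-d-1}/k$ and $\pi/(2k)$, respectively. Since $|\sin(x/2)|\ge\operatorname{dist}(x,2\pi\mathbb Z)/\pi$,

$$|\cos\theta-\cos\theta'|=2\Big|\sin\frac{\theta-\theta'}2\,\sin\frac{\theta+\theta'}2\Big|\ge8\Delta.$$

For a fixed pair $(b,j)$, the vectors belonging to different rows $\chi,\chi'$ have inner product

$$\frac1k\sum_q\chi_q\chi'_q\,\frac{1+\chi_q\chi_{q+1}\chi'_q\chi'_{q+1}}2=\frac1{2k}\sum_q(\chi_q\chi'_q+\chi_{q+1}\chi'_{q+1})=0.$$

Finally, identify $\mathbb C$ with $\mathbb R^2$ and replace each $v$ by the pair $v,\mathrm iv$. Take the direct sum of $n/(16k)$ copies, using the same support in every copy. ∎

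**The dictionary.** Put $\varepsilon'=10^{-4}\Delta^2$ and $\varepsilon=\gamma\varepsilon'$. The matrix

$$\Pi=\begin{bmatrix}I-\varepsilon H&\sqrt{\varepsilon H(I-\varepsilon H)}\\ \sqrt{\varepsilon H(I-\varepsilon H)}&\varepsilon H\end{bmatrix}$$

is an orthogonal projector on $\mathbb R^n$. We place the supports in the first half of the coordinates, and set

$$\rho=\frac{\varepsilon'}{1-\varepsilon'},\qquad\sigma=\sqrt{\frac{\rho\varepsilon}{1-\varepsilon}},\qquad A=I-\Pi+\sigma\Pi,\qquad\alpha=\frac\sigma2.$$

Then $\sigma\le\rho<1$, and the ADMM matrix is $W=\varepsilon'I+(1-\varepsilon-\varepsilon')\Pi$. To obtain $m=n+1$, append a zero column to $A$. It is inactive and decouples from the other coordinates, so we omit it from the calculation.

**The observations.** For each support $S$ and each row of a Hadamard matrix of order $n/8$, let $\hat x$ equal that row on $S$ and zero elsewhere. Set

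$$y=A\hat x+\alpha A^{-1}\hat x.$$

Since $A^T(y-A\hat x)=\alpha\hat x$, this observation is nondegenerate with Lasso solution $\hat x$. There are $P=k2^dn/8$ observations. Moreover,

$$\phi=\big((A+\alpha A^{-1})\hat x;\ (1-\alpha/\rho)\hat x\big).$$

The map $\hat x\mapsto\phi$ has singular values in $[1/2,2]$. For the samples on any one support, we therefore have

$$\Big\|\sum_pc_p\phi_p\Big\|^2\asymp n\sum_pc_p^2. \tag{16}$$

**The frequencies.** Let $v$ be a basis vector on $S$ with eigenvalue $\nu$. Then $D\Pi v=(1-\varepsilon\nu)v$ and $\|\Pi v\|^2=1-\varepsilon\nu$. Hence

$$v'=G_\nu v,\qquad G_\nu=\frac{\Pi-(1-\varepsilon\nu)I}{\sqrt{\varepsilon\nu(1-\varepsilon\nu)}},$$

is a unit vector supported outside $S$. The plane spanned by $v,v'$ is invariant under $D$ and $\Pi$. On this plane, (12) gives

$$M=\begin{bmatrix}\zeta_1&-\omega\\ \omega&\zeta_2\end{bmatrix},\qquad\omega=(1-\varepsilon-\varepsilon')\sqrt{\gamma\varepsilon}\sqrt{\nu(1-\varepsilon\nu)},$$

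where $\zeta_1=\varepsilon+(1-\varepsilon-\varepsilon')\varepsilon\nu$ and $\zeta_2=\varepsilon+\gamma(1-\varepsilon-\varepsilon')\varepsilon\nu$ lie in $[\varepsilon,3\varepsilon]$.

Since $\sqrt{\gamma\varepsilon}=100\varepsilon/\Delta$, we have $\omega\ge90\varepsilon$. The eigenvalues of $T$ on the plane are thus $\beta_\nu$ and $\bar\beta_\nu$, where

$$\beta_\nu=1-\frac{\zeta_1+\zeta_2}2+\mathrm i\sqrt{\omega^2-\frac{(\zeta_1-\zeta_2)^2}4}.$$

The imaginary part is within $\varepsilon$ of $\omega$. The function $\sqrt{\nu(1-\varepsilon\nu)}$ has derivative at least $0.45$ on $[7/8,9/8]$. By Lemma 3, the imaginary parts of all the points $\beta_\nu,\bar\beta_\nu$ are separated by at least $40\varepsilon$. By Lemma 1, each of these points satisfies $\varepsilon\le1-|\beta|^2\le6\varepsilon$. Consequently,

$$\sum_{\beta'\ne\beta}\Big(1-\Big|\frac{\beta-\beta'}{1-\bar\beta'\beta}\Big|^2\Big)\le\sum_{\beta'\ne\beta}\frac{36\varepsilon^2}{|\beta-\beta'|^2}\le\frac{72}{1600}\sum_{j\ge1}j^{-2}<0.1. \tag{17}$$

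We use the Shapiro–Shields theorem [20] in the following form. If points of the unit disc satisfy $\prod_{\beta'\ne\beta}|(\beta-\beta')/(1-\bar\beta'\beta)|\ge1/2$ for each $\beta$, then the sequences $\sqrt{1-|\beta|^2}\,(\beta^j)_{j\ge0}$ have a Gram matrix between $cI$ and $CI$. Its hypothesis follows from (17). Applying it coordinatewise gives, for arbitrary complex vectors $V_\beta$,

$$\sum_{j\ge0}\Big\|\sum_\beta\beta^jV_\beta\Big\|^2\asymp\varepsilon^{-1}\sum_\beta\|V_\beta\|^2. \tag{18}$$

**The ADMM kernel.** Write $v=v_++\bar v_+$, where

$$v_+=\frac{(T-\bar\beta_\nu I)v}{\beta_\nu-\bar\beta_\nu}=c_1v+c_2v',\qquad Tv_+=\beta_\nu v_+.$$

The coefficients depend on $v$ only through $\nu$. The formula for $M$ shows that $\operatorname{Re}c_1=1/2$ and $|c_1|,|c_2|\le1$. With $E_\nu=c_1I+\sqrt\gamma\,c_2G_\nu$, we obtain

$$f_{S,v}(j)=\beta_\nu^jE_\nu v+\bar\beta_\nu^j\bar E_\nu v.$$

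Crucially, $E_\nu$ does not depend on $S$. If $x$ is supported in the first half of the coordinates, then $\|G_\nu x\|\le2\|x\|$. The first half of $G_\nu x$ equals $\varepsilon(\nu I-H)x/\sqrt{\varepsilon\nu(1-\varepsilon\nu)}$, which has norm at most $\sqrt\varepsilon\|x\|$. Hence $\|x\|/3\le\|E_\nu x\|\le3\|x\|$. Combining this with (18) and the orthonormality in Lemma 3 yields, for real coefficients,

$$\Big\|\sum_{S,v}c_{S,v}f_{S,v}\Big\|^2\asymp\varepsilon^{-1}\sum_{S,v}c_{S,v}^2.$$

Apply this estimate to each coordinate of the vectors $\sum_{p:S_p=S}c_{p,v}\phi_p$, and then use (16). We get

$$\Big\|\sum_{p,v}c_{p,v}g_{p,v}\Big\|^2\asymp\frac n\varepsilon\sum_{p,v}c_{p,v}^2. \tag{19}$$

Thus $\operatorname{cond}(K)\le C$.

Since $I-W\succeq\varepsilon I$, $\gamma W\succeq\varepsilon I$ and $\zeta_1\le3\varepsilon$, we have $1/(3\varepsilon)\le\tau\le1/\varepsilon$. Hence $\gamma\tau\asymp k^44^d\asymp d^44^d$. Also $r\le3n^2$, so

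$$\frac Nr\ge\frac P{24n}=\frac{k2^d}{192}. \tag{20}$$

This proves (11).

**The ISTA kernel.** The eigenvalues of $A_S^TA_S$ are $\sigma^2+(1-\sigma^2)\varepsilon\nu$. Over all supports, their ratio is at most $9/7$. After any common rescaling they occupy at most two dyadic intervals. Theorem 1 applies with $h=2$, and (7) and (20) complete the proof. ∎

For Corollary 1, use (9) for ADMM. For ISTA, take $h=2$ and $s=\lfloor N/(40r)\rfloor$ in (10). Its right side is at least $0.9$ for $t\le4^s/960$, and (20) gives the claim.

### 4.5. Proof of Proposition 1

Start with the preceding dictionary, including its zero column. Every real symmetric matrix is orthogonally similar to one with constant diagonal. We can therefore mix the last $n/2+1$ columns orthogonally so that they have a common squared norm $c_0\in[0.9,1]$.

Add $n/2$ rows, and replace each of the first $n/2$ columns $a_i$ by the pair

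$$(\pm a_i;\ \Sigma_ie_i)/\sqrt2,\qquad\Sigma_i^2=2c_0-\|a_i\|^2\in(1,2).$$

All columns now have squared norm $c_0$. Double each support by including both members of its pairs. With $\Sigma=\operatorname{diag}(\Sigma_i)$, the new dictionary is $A'=([A\ \ 0]\oplus\Sigma)O$. Here $O$ is orthogonal and maps the coordinate space of a doubled support onto $\mathbb R^S\oplus\mathbb R^S$.

Use Hadamard rows $\hat x$ of length $n/4$ on each doubled support. Writing $O\hat x=(x';x'')$, set $y=A'\hat x+\alpha(A^{-1}x';\Sigma^{-1}x'')$. Nondegeneracy and (16) hold as before.

In the coordinates given by $O$, half of the sequences $f_{S,v}$ are the old ones, and they satisfy (19). The others are orthogonal to these and have the form $\big((\rho/(\rho+\Sigma_i^2))^je_i\big)_j$. Each occurs on at most $k2^d\le1/\varepsilon$ supports. By (16) and Cauchy–Schwarz, their block of the kernel has norm at most $Cn/\varepsilon$. Hence half of the eigenvalues are at least $c\mu_1$.

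For ISTA, the new eigenvalues $\Sigma_i^2$ occupy at most two further dyadic intervals. Finally, divide $A'$ and $y$ by $\sqrt{c_0}$, and $\alpha$ and $\rho$ by $c_0$. This normalizes the columns, preserves $W$ and the Lasso solutions, and changes (16) only by constants. ∎

## 5. CONCLUSION

At the solver initialization, with nondegenerate data and in the limit of large depth, unfolded ISTA has at most logarithmically many effectively trainable layers as a function of its relaxation time. Unfolded ADMM has at most square-root many, and can attain this up to a logarithm. As a result, the largest training set with a well-conditioned kernel is polynomial in the signal dimension for ISTA and exponential for ADMM.

The training guarantees are local, and the separating instances are constructed rather than random. The results do not cover shallow networks whose supports are still changing near the output. It remains open whether the logarithmic gap can be closed, and how much of the advantage of ADMM appears for random dictionaries.
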